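\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\BX}{\bm{X}}
\newcommand{\wt}{\widetilde}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Stochastic Riccati Equations with Random Coefficients:\\
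A Sharp Threshold for Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
For a stochastic linear-quadratic problem with bounded random coefficients and a uniformly convex cost, Sun, Xiong, and Yong showed that the value matrix $P$ solves the stochastic Riccati equation with $R+D^\top PD$ uniformly positive definite. We study how much positivity is needed to single out this solution. Let the state have dimension $n\ge2$, and assume that the squared $L^2(0,T)$-norm of the optimal feedback gain has exponential moments of all orders. Then $P$ is the only bounded solution $\wt P$ with $R+D^\top\wt PD\ge\rho(R+D^\top PD)$, provided that
$$\rho\ge\rho_n=\frac{4}{3+\sqrt{(n+7)/(n-1)}}.$$
For every smaller $\rho>0$ this is false, already for the system $dX=Du\,dW$ with a scalar control and the cost $\E\int_0^T|u|^2dt$. In the plane the threshold is $2/3$. For this system and cost we also find the threshold for solutions with a $p$th moment, $1<p<\infty$, without deciding the endpoint. If the assumption on the gain is dropped, uniqueness of bounded solutions still holds for $\rho\ge n/(n+c_0)$, where $c_0>0$ depends only on the horizon, the operator norms of the data, and the convexity constant. The order $1/n$ of this margin is optimal, and its dependence on the convexity constant cannot be removed.

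\medskip
\noindent{\bf Keywords.} stochastic Riccati equation, random coefficient, uniform convexity, strongly regular solution, uniqueness, sharp constant.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 60H10, 93E20.

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\mathbb P)$ carrying a one-dimensional standard Brownian motion $W$, whose augmented natural filtration is $\mathbb F=\{\cF_t\}_{t\ge0}$. Given a stopping time $\tau\le T$ and a square-integrable, $\cF_\tau$-measurable random vector $\xi$, we consider the state equation
\begin{equation}\label{state}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\quad t\in[\tau,T];\qquad X(\tau)=\xi,
\end{equation}
and the cost functional
$$
J(\tau,\xi;u)=\E\Big[\langle GX(T),X(T)\rangle+\int_\tau^T\big(\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big)dt\Big].
$$
The state takes values in $\dbR^n$. The control ranges over the space $\cU[\tau,T]$ of progressively measurable $\dbR^m$-valued processes with $\E\int_\tau^T|u|^2dt<\infty$. The data are subject to the following assumptions.

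\begin{itemize}
\item[\bf(A1)] The matrix-valued processes $A,B,C,D$ are progressively measurable and bounded.
\item[\bf(A2)] So are $Q,S,R$. The matrix $G$ is $\cF_T$-measurable and bounded, and $G,Q,R$ are symmetric.
\item[\bf(A3)] There is a $\delta>0$ such that $J(0,0;u)\ge\delta\,\E\int_0^T|u|^2dt$ for all $u\in\cU[0,T]$.
\end{itemize}

\noindent{\bf Problem (SLQ).} Minimize $J(\tau,\xi;u)$ over $u\in\cU[\tau,T]$. The infimum is denoted by $V(\tau,\xi)$.

\medskip

Assumption (A3) is called uniform convexity. With the notation
$$\cR(P)=R+D^\top PD,\qquad \cS(P,\Lambda)=B^\top P+D^\top PC+D^\top\Lambda+S,$$
the stochastic Riccati equation (SRE) of Problem (SLQ) reads
\begin{equation}\label{SRE}
\left\{\begin{aligned}
dP&=-\big[PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q\\
&\qquad\quad-\cS(P,\Lambda)^\top\cR(P)^{-1}\cS(P,\Lambda)\big]dt+\Lambda\,dW,\\
P(T)&=G.
\end{aligned}\right.
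\end{equation}

\begin{definition}
A {\it strongly regular solution} is a pair $(P,\Lambda)$ of progressively measurable, symmetric matrix-valued processes such that $P$ is continuous, $\int_0^T|\Lambda|^2dt<\infty$ a.s., $\cR(P)\ge\lambda I_m$ for some constant $\lambda>0$, and \eqref{SRE} holds. It is called {\it bounded} if $P$ is bounded. Its {\it gain} is the process $-\cR(P)^{-1}\cS(P,\Lambda)$.
\end{definition}

The solvability of \eqref{SRE} was posed as a problem by Bismut \cite{Bismut}. Tang \cite{Tang03,Tang15} solved it under the standard condition
\begin{equation}\label{standard}
G\ge0,\qquad Q\ge0,\qquad S=0,\qquad R\ge\delta I_m.
\end{equation}
The study of indefinite control weights began with Chen, Li, and Zhou \cite{CLZ}, and special classes of indefinite SREs were solved in \cite{HZ,QZ,Du}. For deterministic coefficients, Sun, Li, and Yong \cite{SLY} proved that (A3) is equivalent to strongly regular solvability of the Riccati differential equation. For random coefficients, Sun, Xiong, and Yong \cite{SXY} proved that (A1)--(A3) yield a bounded strongly regular solution $(P,\Lambda)$ which represents $V$ and satisfies $\cR(P)\ge\delta I_m$. We call it the {\it value solution} and write $\Theta$ for its gain.

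Uniqueness is less well understood. It matters because one would like to know that a solution of \eqref{SRE}, however it was found, gives the optimal feedback. Theorem 6.3 of \cite{SXY} asserts uniqueness among bounded strongly regular solutions, but the argument there establishes only existence. A general uniqueness statement is also quoted in \cite{QZ}, with a reference to \cite{HZ}. The results closest to ours all restrict the class of solutions.
\begin{itemize}
\item Under \eqref{standard}, only one bounded solution is positive semi-definite \cite{Tang03,Tang15}.
\item Only one bounded solution lies above a given bounded strict subsolution (Du \cite[Theorem 3.2]{Du}). Whether there can be others is left open in \cite[Remark 3.4]{Du}.
\item The value solution is maximal, and it is the only strongly regular solution whose gain generates admissible controls. This is proved by Ding, Wen, Xiong, and Zhang \cite{DWXZ}, who also allow jumps.
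\end{itemize}

In this paper we ask how far the positivity of $\cR$ itself can identify the value solution. Precisely, for which $\rho\in(0,1)$ must a solution $(\wt P,\wt\Lambda)$ with
\begin{equation}\label{rho}
R+D^\top\wt PD\ge\rho\,(R+D^\top PD)
\end{equation}
coincide with $(P,\Lambda)$? Condition \eqref{rho} is not a smallness condition on $P-\wt P$. It restricts this quadratic form only on the range of $D$, which may be a single, randomly moving line. The question is already nontrivial for the {\it model problem}
\begin{equation}\label{model}
dX=Du\,dW,\qquad J=\E\int_\tau^T|u|^2dt,
\end{equation}
with $D$ as in (A1). Here $P=0$, the SRE becomes
\begin{equation}\label{modelSRE}
d\wt P=\wt\Lambda D(I_m+D^\top\wt PD)^{-1}D^\top\wt\Lambda\,dt+\wt\Lambda\,dW,\qquad\wt P(T)=0,
\end{equation}
and \eqref{rho} is strong regularity with the constant $\lambda=\rho$.

For $n\ge1$ and $1<p\le\infty$ with $(n,p)\ne(1,\infty)$, let $\kappa_{n,p}$ be the positive root of
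\begin{equation}\label{root}
(1+2\kappa)\Big((n-1)\kappa+\frac1p\Big)=1,\qquad\text{and set}\quad\rho_{n,p}=\frac1{1+\kappa_{n,p}}.
\end{equation}
We drop the index $p$ when $p=\infty$. Thus $\rho_2=2/3$, $\rho_3=3-\sqrt5$, and $\rho_n=1-1/n+O(n^{-2})$. Our exact uniqueness theorem uses one more assumption.
\begin{itemize}
\item[\bf(A4)] The gain of the value solution satisfies $\E\exp\big(K\int_0^T|\Theta|^2dt\big)<\infty$ for every $K>0$.
\end{itemize}
This holds when the coefficients are deterministic. It holds when $G,Q,S$ vanish, whatever the random coefficients $A,B,C,D,R$ may be. More generally, it holds whenever $\int_0^T|\Theta|^2dt$ is bounded. No such assumption is made on the gain of $(\wt P,\wt\Lambda)$. Our results are as follows.

\begin{itemize}
\item Under (A1)--(A4) and for $n\ge2$, a bounded solution satisfying \eqref{rho} with $\rho\ge\rho_n$ is the value solution (Theorem \ref{thm:unique}). For the model problem, the same is true of solutions with $\E\sup_t|\wt P(t)|^p<\infty$ if $\rho>\rho_{n,p}$ (Theorem \ref{thm:Lp}).
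\item These constants cannot be lowered. For each $\rho<\rho_{n,p}$ there is a model problem with $m=1$ that has a second solution in the corresponding class (Theorem \ref{thm:sharp}).
\item Under (A1)--(A3) alone, bounded solutions satisfying \eqref{rho} are unique if $\rho\ge n/(n+c_0)$, where $c_0>0$ depends only on $T$, $\delta$, and the operator norms of the data (Theorem \ref{thm:general}). For $n\ge2$, no $\rho<1$ works for all such problems at once (Example \ref{ex}).
\end{itemize}
In particular, the uniqueness assertion of \cite[Theorem 6.3]{SXY} needs an additional condition such as \eqref{rho}. The existence theorem and the closed-loop representation of \cite{SXY} are not affected, and we use both.

The uniqueness proof builds a submartingale from the trace and the determinant of $P-\wt P$. Using auxiliary submartingales in this way is a familiar method for martingales on manifolds; see Kendall \cite{Kendall}. The examples follow the equality cases of our estimate. Their repeated splittings resemble the staircase laminates of Faraco \cite{Faraco}. Brownian rotations were used earlier by Jackson and \v Zitkovi\'c \cite{JZ}, following \'Emery, to obtain nonuniqueness for linear backward systems with unbounded coefficients.

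Section 2 recalls the results that we need, and Section 3 studies the difference of two solutions. Uniqueness above the threshold is proved in Section 4, and its failure below the threshold in Section 5. Sections 6 and 7 deal with problems that need not satisfy (A4). Section 8 contains concluding remarks.

\section{Preliminaries}

We write $\dbS^n$ for the symmetric $n\times n$ matrices, $|M|$ for the Frobenius norm, and $\|M\|$ for the operator norm. Let $K_0$ be a common bound for the operator norms of $A,B,C,D,G,Q,S,R$. For an It\^o process $Y$, the coefficient of $dt$ in $dY$ is denoted by $\cD Y$. Inequalities between processes hold $dt\otimes d\mathbb P$-almost everywhere. We often use the fact that a local submartingale dominated by an integrable random variable is a submartingale.

The first lemma is the existence part of \cite[Theorems 6.1--6.3 and Lemma 6.6]{SXY}.

\begin{lemma}\label{lem:SXY}
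Let {\rm(A1)--(A3)} hold. Then \eqref{SRE} has a bounded strongly regular solution $(P,\Lambda)$ with $\cR(P)\ge\delta I_m$ and $V(t,\xi)=\E\langle P(t)\xi,\xi\rangle$. Let $\Theta$ be its gain, and put
$$\cA=A+B\Theta,\qquad\cC=C+D\Theta.$$
The solution of $d\BX=\cA\BX\,dt+\cC\BX\,dW$, $\BX(0)=I_n$, is invertible on $[0,T]$. For each $x\in\dbR^n$, $(\BX x,\Theta\BX x)$ is the optimal state-control pair at $(0,x)$. In particular, $\E\sup_t|\BX(t)|^2<\infty$.
\end{lemma}

Next we recall the energy inequalities; see \cite[Chapter VI]{DM}.

\begin{lemma}\label{lem:energy}
Let $\cI$ be a continuous, adapted, increasing process with $\cI(0)=0$. Let $\zeta\ge0$ be a random variable such that $\E[\cI(T)-\cI(\tau)|\cF_\tau]\le\E[\zeta|\cF_\tau]$ for all stopping times $\tau\le T$. Then $\E\,\cI(T)^2\le4\E\zeta^2$. If $\zeta$ is a constant, then $\E\,\cI(T)^j\le j!\,\zeta^j$ for all integers $j\ge1$.
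\end{lemma}

The following is the estimate of \cite[Lemma 4.1]{Du}, with the dimension made explicit.

\begin{lemma}\label{lem:BMO}
Let {\rm(A1)--(A2)} hold. Let $(P,\Lambda)$ be any strongly regular solution with $\|P\|\le K_P$ and $\cR(P)\ge\lambda I_m$, and let $\Theta$ be its gain. There is a constant $K$, depending only on $K_0,K_P,T$, such that
$$\E\Big[\int_\tau^T\big(|\Lambda|^2+\lambda|\Theta|^2\big)dt\,\Big|\,\cF_\tau\Big]\le Kn\quad\text{for all stopping times }\tau\le T.$$
\end{lemma}

\begin{proof}
Put $\bar P=P+(K_P+1)I_n\ge I_n$. By It\^o's formula, with a constant $K$ that may change along the line,
$$\cD|\bar P|^2\ge|\Lambda|^2+2\tr\big(\bar P\Theta^\top\cR(P)\Theta\big)-Kn-K\sqrt n\,|\Lambda|
\ge\tfrac12|\Lambda|^2+2\lambda|\Theta|^2-Kn.$$
Since $|\bar P|^2\le Kn$, the claim follows by localization and monotone convergence.
\end{proof}

Thus every bounded strongly regular solution has a square-integrable second component, as required in \cite{SXY}. The factor $n-1$ in \eqref{root} comes from the next lemma. Its first step is the variance inequality of Bhatia and Davis \cite{BD}.

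\begin{lemma}\label{lem:algebra}
Let $n\ge2$ and $L,\Pi\in\dbS^n$, with $\Pi\ge0$ and $\tr\Pi=1$. Define
\begin{equation}\label{abc}
a=\tr(\Pi L),\qquad b=\big[\tr(\Pi L^2)-a^2\big]^{1/2},\qquad c=\tr L-a.
\end{equation}
Then
\begin{equation}\label{r}
r:=|L|^2-a^2-2b^2-\frac{c^2}{n-1}\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $l_1\ge\dots\ge l_n$ be the eigenvalues of $L$. From $(l_1I_n-L)(L-l_nI_n)\ge0$ we get $\tr(\Pi L^2)\le(l_1+l_n)a-l_1l_n$. Hence $a^2+2b^2\le l_1^2+l_n^2-(l_1+l_n-a)^2$, and
$$|L|^2-a^2-2b^2\ge(l_1+l_n-a)^2+\sum_{1<i<n}l_i^2.$$
On the right are the squares of $n-1$ numbers whose sum is $c$. The Cauchy--Schwarz inequality gives \eqref{r}.
\end{proof}

When $n=1$ we have $b=c=0$. In that case we set $r=0$ and omit all terms containing $c^2/(n-1)$.

\section{The Difference of Two Solutions}\label{sec:diff}

In this section (A1)--(A3) hold, and $P,\Lambda,\Theta,\cA,\cC,\BX$ are as in Lemma \ref{lem:SXY}. Let $(\wt P,\wt\Lambda)$ be a strongly regular solution satisfying \eqref{rho} with $\rho=1/(1+\kappa)$, $\kappa>0$. We assume either that $\wt P$ is bounded, or that the problem is the model problem and $\E\sup_t|\wt P(t)|<\infty$. Put
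$$\Delta=P-\wt P,\qquad\Sigma=\Lambda-\wt\Lambda,\qquad\wt\cR=\cR(\wt P).$$
Then \eqref{rho} is equivalent to
\begin{equation}\label{kappa}
D^\top\Delta D\le\kappa\wt\cR.
\end{equation}
The last assertion of the following lemma is the maximality property mentioned in the introduction.

\begin{lemma}\label{lem:diff}
With $\Gamma=B^\top\Delta+D^\top\Delta\cC+D^\top\Sigma$, we have $\Delta(T)=0$ and
\begin{equation}\label{dDelta}
d\Delta=-\big[\Delta\cA+\cA^\top\Delta+\cC^\top\Delta\cC+\Sigma\cC+\cC^\top\Sigma+\Gamma^\top\wt\cR^{-1}\Gamma\big]dt+\Sigma\,dW.
\end{equation}
Moreover, $\Delta\ge0$.
\end{lemma}

\begin{proof}
Write $\wt\cS=\cS(\wt P,\wt\Lambda)$. By completing the square, the bracket in \eqref{SRE}, evaluated at $(\wt P,\wt\Lambda)$, equals
\begin{align*}
&\wt P\cA+\cA^\top\wt P+\cC^\top\wt P\cC+\wt\Lambda\cC+\cC^\top\wt\Lambda+Q+\Theta^\top S+S^\top\Theta+\Theta^\top R\Theta\\
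&\qquad-(\wt\cS+\wt\cR\Theta)^\top\wt\cR^{-1}(\wt\cS+\wt\cR\Theta).
\end{align*}
The same identity holds for $(P,\Lambda)$ without the last term, because $\cS(P,\Lambda)+\cR(P)\Theta=0$. This relation also gives $\wt\cS+\wt\cR\Theta=-\Gamma$. Subtracting the two equations yields \eqref{dDelta}.

For $X=\BX x$ we obtain $\cD\langle\Delta X,X\rangle=-|\wt\cR^{-1/2}\Gamma X|^2\le0$. In both of our cases $\langle\Delta X,X\rangle$ has an integrable supremum in absolute value; note that $\BX=I_n$ in the model problem. It is therefore a supermartingale with terminal value $0$, and so it is nonnegative. Since $x$ is arbitrary and $\BX$ is invertible, $\Delta\ge0$.
\end{proof}

The matrix $\Delta$ may be singular, so for $0<\eta\le1$ we introduce
$$H=\Delta+\eta I_n,\qquad L=H^{-1/2}\big(\Sigma+H\cC+\cC^\top H\big)H^{-1/2},\qquad F=\wt\cR^{-1/2}\Gamma H^{-1/2}.$$
With $\Xi=\cA+\cA^\top+\cC^\top\cC$, equation \eqref{dDelta} becomes
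\begin{equation}\label{dH}
dH=-\big[H\cA+\cA^\top H+\cC^\top H\cC+\Sigma\cC+\cC^\top\Sigma+H^{1/2}F^\top FH^{1/2}-\eta\,\Xi\big]dt+\Sigma\,dW,
\end{equation}
and $H(T)=\eta I_n$. Expressing $\Sigma$ through $L$ gives $F=F_0L+F_1$, where
\begin{equation}\label{F}
\begin{aligned}
F_0&=\wt\cR^{-1/2}D^\top H^{1/2},\\
F_1&=\wt\cR^{-1/2}\big(B^\top\Delta H^{-1/2}-D^\top\cC^\top H^{1/2}-\eta D^\top\cC H^{-1/2}\big).
\end{aligned}
\end{equation}
Since $\wt\cR\ge\rho\delta I_m$, we see from \eqref{kappa} that
\begin{equation}\label{k}
k:=\|F_0\|^2\le\min\{\kappa+K_1\eta,\ K_1\tr H\},\qquad K_1=K_0^2/(\rho\delta).
\end{equation}

\begin{lemma}\label{lem:det}
There is a process $f$ with $|f|\le2|\cC|^2+2\sqrt n\,|\cA|$ such that
$$d\log\det H=\big(-\tfrac12|L|^2-|F|^2+f\big)dt+(\tr L-2\tr\cC)\,dW.$$
\end{lemma}

\begin{proof}
Let $\Sigma_0=H^{-1/2}\Sigma H^{-1/2}$ and $\cC_0=H^{1/2}\cC H^{-1/2}$, so that $L=\Sigma_0+\cC_0+\cC_0^\top$. By \eqref{dH}, the diffusion coefficient of $\log\det H$ is $\tr\Sigma_0=\tr L-2\tr\cC$, and its drift is
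$$-\tfrac12|\Sigma_0|^2-2\tr(\Sigma_0\cC_0)-|\cC_0|^2-|F|^2-2\tr\cA+\eta\tr(H^{-1}\Xi).$$
The first three terms add up to $-\frac12|L|^2+\tr(\cC^2)$. Thus
$$f=\tr(\cC^2)+\eta\tr(H^{-1}\cC^\top\cC)-2\tr\big((I_n-\eta H^{-1})\cA\big),$$
and the bound follows from $0\le\eta H^{-1}\le I_n$.
\end{proof}

Now set
$$\varphi=\log\tr H,\qquad\psi=\log\det H-\varphi,\qquad\Pi=H/\tr H,\qquad\ell=1+|\Theta|,$$
and define $a,b,c,r$ by \eqref{abc} and \eqref{r}. All eigenvalues of $H$ lie in $[\eta,\tr H]$, and the largest is at least $\tr H/n$. Hence
\begin{equation}\label{psi}
\psi(T)=(n-1)\log\eta-\log n\le\psi\le(n-1)\varphi.
\end{equation}
Below, $O(Z)$ denotes a process bounded in absolute value by $KZ$, where the constant $K$ is deterministic and independent of $\eta$.

\begin{lemma}\label{lem:drifts}
The diffusion coefficients of $\varphi$ and $\psi$ are $a+O(\ell)$ and $c+O(\ell)$, respectively, and
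\begin{align}
\cD\varphi&\ge-\big(k+\tfrac12\big)a^2-kb^2+O(\ell^2+\ell|L|),\label{Dphi}\\
\cD\psi&\le-b^2-\frac{c^2}{2(n-1)}-\frac r2+O(\ell^2+\ell|L|).\label{Dpsi}
\end{align}
For the model problem all the $O$-terms are zero.
\end{lemma}

\begin{proof}
Suppose first that $\wt P$ is bounded. We have $|\cA|+|\cC|=O(\ell)$, $\eta\le\tr H$, and
$$\frac{\tr\Sigma}{\tr H}=a-2\tr(\Pi\cC),\qquad|\Sigma|\le(|L|+2|\cC|)\tr H.$$
Taking the trace in \eqref{dH} and applying It\^o's formula, we get
\begin{equation}\label{dphi}
d\varphi=\big[-|F\Pi^{1/2}|^2-\tfrac12a^2+O(\ell^2+\ell|L|)\big]dt+[a+O(\ell)]\,dW.
\end{equation}
Since $\|\Delta H^{-1/2}\|\le\|H\|^{1/2}$ and $\eta\|H^{-1/2}\|\le1$, formula \eqref{F} gives $\|F_1\|=O(\ell)$. Therefore
$$|F\Pi^{1/2}|^2\le\big(\sqrt k\,|L\Pi^{1/2}|+\|F_1\|\big)^2=k(a^2+b^2)+O(\ell^2+\ell|L|),$$
which proves \eqref{Dphi}. Subtract \eqref{dphi} from the formula of Lemma \ref{lem:det}, and use $|F\Pi^{1/2}|\le|F|$. This gives the diffusion coefficient of $\psi$, as well as
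$$\cD\psi\le-\tfrac12(|L|^2-a^2)+O(\ell^2+\ell|L|),$$
which is \eqref{Dpsi}. In the model problem $\cA$, $\cC$, $B$, and hence $F_1$ vanish. The same computation then has no error terms and does not use boundedness.
\end{proof}

\section{Uniqueness above the Threshold}

Our main uniqueness result is the following.

\begin{theorem}\label{thm:unique}
Let {\rm(A1)--(A4)} hold, and let $(\wt P,\wt\Lambda)$ be a bounded strongly regular solution of \eqref{SRE}. If $n\ge2$, assume that \eqref{rho} holds with $\rho=\rho_n$. Then $(\wt P,\wt\Lambda)$ is the value solution.
\end{theorem}

We first treat the model problem, where the origin of \eqref{root} is easiest to see.

\begin{theorem}\label{thm:Lp}
Let $n\ge1$, $1<p<\infty$, and $\rho_{n,p}<\rho<1$. Let $D$ be bounded and progressively measurable. If a solution of \eqref{modelSRE} satisfies $I_m+D^\top\wt PD\ge\rho I_m$ and $\E\sup_t|\wt P(t)|^p<\infty$, then $\wt P=0$.
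\end{theorem}

\begin{proof}
Write $\kappa_*=\kappa_{n,p}$. Since $\kappa=1/\rho-1<\kappa_*$, \eqref{k} gives $k\le\kappa_*$ for small $\eta$. Let $Y=p(\varphi-\kappa_*\psi)$. By Lemma \ref{lem:drifts},
$$e^{-Y}\cD e^Y\ge\frac p2\Big[-(1+2\kappa_*)a^2+\frac{\kappa_*c^2}{n-1}+p(a-\kappa_*c)^2\Big].$$
The Cauchy--Schwarz inequality, applied to $a=\kappa_*c+(a-\kappa_*c)$, gives
$$a^2\le\Big((n-1)\kappa_*+\frac1p\Big)\Big(\frac{\kappa_*c^2}{n-1}+p(a-\kappa_*c)^2\Big).$$
Hence $e^Y$ is a local submartingale, by \eqref{root}. For fixed $\eta$, \eqref{psi} shows that $e^Y$ is dominated by a constant times $\sup_t(\tr H)^p$, so it is a submartingale.

Put $\beta=1-(n-1)\kappa_*>0$. Again by \eqref{psi}, we have $e^Y\ge(\tr H)^{p\beta}$ and $e^{Y(T)}=K\eta^{p\beta}$, with $K$ independent of $\eta$. Therefore
$$\E\big(\tr\Delta(t)\big)^{p\beta}\le K\eta^{p\beta},\qquad t\in[0,T].$$
Letting $\eta\downarrow0$ and recalling that $\Delta\ge0$, we obtain $\Delta=0$.
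\end{proof}

At $\rho=\rho_n$ this calculation leaves no room for the error terms, or for the term $K_1\eta$ in \eqref{k}. We gain the room by replacing $\varphi$ with a slightly convex function of $\varphi$. The loss that this causes when $\tr H$ is small is covered by the second bound in \eqref{k}.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $n\ge2$ and $\kappa=\kappa_n$, so that $\kappa\le\frac12$ and $\kappa(1+2\kappa)=1/(n-1)$. In this proof, constants denoted by $K$ do not depend on $\eta$.

\smallskip
{\it Step 1: The test function.} Let $h=\kappa/(2K_1)$ and
$$\chi(s)=\Big(1-\frac\kappa4\Big)s+\frac\kappa{32}\log\big(e^{8s}+h^8\big),\qquad w(s)=\frac{h^8}{e^{8s}+h^8}.$$
Then $\chi'=1-\kappa w/4\in[\frac78,1]$ and $\chi''=2\kappa w(1-w)$. From now on these functions are evaluated at $s=\varphi$. Since $\Delta$ is bounded, $w\ge w_0$ for a constant $w_0\in(0,1)$ independent of $\eta$. Put
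$$Y=\chi(\varphi)-\kappa\psi,\qquad\sigma=\chi'a-\kappa c.$$
The diffusion coefficient of $Y$ is $Z=\sigma+O(\ell)$. Moreover,
$$\frac{\kappa c^2}{2(n-1)}=\big(\kappa+\tfrac12\big)(\chi'a-\sigma)^2\ge\big(\kappa+\tfrac12\big)(\chi')^2a^2-2|a||\sigma|.$$
It\^o's formula and Lemma \ref{lem:drifts} therefore give
\begin{equation}\label{DY}
\cD Y\ge\alpha_1a^2+\alpha_2b^2+\frac\kappa2r-2|a||\sigma|-K(\ell^2+\ell|L|),
\end{equation}
where
$$\alpha_1=\kappa w(1-w)+\chi'\Big[\kappa-k-\big(\kappa+\tfrac12\big)\frac{\kappa w}4\Big],\qquad\alpha_2=\kappa-k\chi'.$$

{\it Step 2: The coefficients are uniformly positive.} We use \eqref{k}. If $\tr H\le h$, then $k\le\kappa/2$, and so $\alpha_1\ge\chi'\kappa/4\ge\kappa/8$. If $\tr H>h$, then $w<\frac12$, and
$$\alpha_1\ge\frac{\kappa w}2-K_1\eta-\frac{\kappa w}4\ge\frac{\kappa w_0}4-K_1\eta.$$
In both cases $\alpha_2\ge\kappa^2w_0/4-K_1\eta$. Hence $\alpha_1,\alpha_2\ge\kappa^2w_0/8$ for all small $\eta$.

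By \eqref{r} and $\kappa c=\chi'a-\sigma$, we have $|L|^2\le K(a^2+b^2+r+\sigma^2)$. Applying Young's inequality to $|a||\sigma|$ and $\ell|L|$ in \eqref{DY}, we find $\cD Y\ge-K(\sigma^2+\ell^2)$. Thus there is a constant $q>0$, independent of $\eta$, such that
\begin{equation}\label{quad}
\cD Y\ge-\frac q2\,(Z^2+\ell^2).
\end{equation}

{\it Step 3: Conclusion.} By \eqref{quad}, the process
$$\exp\Big(qY(t)+\frac{q^2}2\int_0^t\ell^2ds\Big)$$
is a local submartingale. For fixed $\eta$ the process $Y$ is bounded, so by (A4) it is a submartingale. Let
$$\beta=1-\frac\kappa4-(n-1)\kappa=\frac{2\kappa}{1+2\kappa}-\frac\kappa4>0.$$
From \eqref{psi} and the definition of $\chi$ we get $Y\ge\beta\varphi-K$ and $Y(T)\le\beta\log\eta+K$. Consequently,
$$\E\big(\tr\Delta(t)\big)^{q\beta}\le K\eta^{q\beta}\,\E\exp\Big(\frac{q^2}2\int_0^T\ell^2ds\Big).$$
Letting $\eta\downarrow0$ gives $\Delta=0$, and hence $\Sigma=0$.

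Finally let $n=1$. Since $\cR(P)$ is bounded, \eqref{rho} holds for some $\rho\in(0,1)$. Now $L=a$, so \eqref{Dphi} gives \eqref{quad} for $Y=\varphi$. Step 3 applies with $\beta=1$.
\end{proof}

\section{Nonuniqueness below the Threshold}

This section shows that the constants in Theorems \ref{thm:unique} and \ref{thm:Lp} are optimal. Note that the model problem satisfies (A1)--(A4) and \eqref{standard}.

\begin{theorem}\label{thm:sharp}
Let $n\ge1$, $1<p\le\infty$, $(n,p)\ne(1,\infty)$, and $0<\rho<\rho_{n,p}$. There is a progressively measurable $\dbR^n$-valued process $D$ with $|D|\le1$ for which \eqref{modelSRE}, with $m=1$, has a solution satisfying
$$1+D^\top\wt PD\ge\rho,\qquad\sup_{0\le t\le T}|\wt P(t)|\in L^p(\Omega),\qquad\wt P(0)\ \text{is negative definite}.$$
If $p\ge2$, then also $\E\int_0^T|\wt\Lambda|^2dt<\infty$.
\end{theorem}

The proof needs some preparation. Put $\kappa=1/\rho-1>\kappa_{n,p}$. We shall construct $\dbS^n$-valued processes $\Delta,\Sigma$ and a bounded $\dbR^n$-valued process $g$ such that
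\begin{equation}\label{forward}
d\Delta=-\Sigma gg^\top\Sigma\,dt+\Sigma\,dW,\qquad\Delta\ge0,\qquad\langle\Delta g,g\rangle\le\kappa.
\end{equation}

Let $t_i=(1-2^{-i})T$ for $i\ge0$. On $[t_i,t_{i+1})$, the process $\int_{t_i}^t(t_{i+1}-s)^{-1/2}dW(s)$ is a time change of a Brownian motion on $[0,\infty)$, independent of $\cF_{t_i}$. Add a constant $\pi\in(0,1)$ to it, and stop the sum when it leaves $(0,1)$. The result is a continuous martingale $\zeta$ which a.s.\ reaches $\{0,1\}$ before $t_{i+1}$ and ends at $1$ with probability $\pi$. We call it a {\it coin with parameter $\pi$}.

In this section $k\in(0,\kappa)$ and $N>1$ are constants, to be chosen later. Set
$$\gamma=1+2k,\qquad s=(n-1)k\gamma,\qquad x_*=2^{-\gamma},$$
and take $\e>0$ so small that
\begin{equation}\label{eps}
\e N<1,\qquad\frac{k+\e N}{1-\e N}\le\kappa.
\end{equation}
For $x,y>0$, a matrix is {\it of type $(x,y)$} if it equals $U\diag(x^{1/\gamma},\e y,\dots,\e y)U^\top$ with $U$ orthogonal. The frame $U$ is carried along in the construction. When $n=1$, the coordinate $y$ serves only as a label.

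\begin{lemma}\label{lem:moves}
Let $\Delta(t_i)$ be of type $(x,y)$, with an $\cF_{t_i}$-measurable frame. Each of the following moves can be realized on $[t_i,t_{i+1}]$ by adapted processes satisfying \eqref{forward} and $|g|^2\le\max\{2k,\kappa/\e\}$. Probabilities are conditional on $\cF_{t_i}$.
\begin{itemize}
\item[\rm(i)] {\rm Splitting.} Suppose $(x,y)=\pi(x',y')+(1-\pi)(x'',y'')$, where $0<\pi<1$, $x',x''\ge x_*$, and $y',y''>0$. The type stays on the segment between these two points. It ends at $(x',y')$ with probability $\pi$, and at $(x'',y'')$ otherwise.
\item[\rm(ii)] {\rm Doubling.} The process stays on the segment between $0$ and $2\Delta(t_i)$, and ends at each endpoint with probability $1/2$.
\item[\rm(iii)] {\rm Rotation.} Suppose $y=N$ and $x\ge N^s$. The eigenvalues of $\Delta$ are nonincreasing, and $\Delta(t_{i+1})$ is a.s.\ of type $(N^{-s}x,1)$.
\end{itemize}
\end{lemma}

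\begin{proof}
(i) Keep the frame fixed, and let the type be $\zeta(x',y')+(1-\zeta)(x'',y'')$, where $\zeta$ is a coin with parameter $\pi$. The last $n-1$ eigenvalues are martingales. The first eigenvalue $\mu\ge\frac12$ is the power $1/\gamma$ of a martingale. If $\nu$ is its diffusion coefficient, It\^o's formula gives
$$\cD\mu=\frac{1-\gamma}2\,\frac{\nu^2}\mu=-\frac{k\nu^2}\mu.$$
Let $z$ be the first column of $U$ and $g=(k/\mu)^{1/2}z$. Then $\Sigma z=\nu z$, and \eqref{forward} holds with $\langle\Delta g,g\rangle=k$ and $|g|^2\le2k$.

(ii) Take $g=0$ and $\Delta=2\zeta\Delta(t_i)$, with a coin of parameter $1/2$.

(iii) If $n=1$, then $s=0$, and we keep $\Delta$ constant with $g=0$. Otherwise divide the interval into $n-1$ equal parts, labelled $j=2,\dots,n$. On part $j$ only the first and the $j$th eigenvalues and eigenvectors change. Denote them by $(\mu,z)$ and $(\nu,v)$, respectively.

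Let $\nu$ decrease linearly in time from $\e N$ to $\e$, and keep $\mu\nu^{-k}$ constant. Over all the parts, $\mu$ decreases from $x^{1/\gamma}$ to
$$x^{1/\gamma}N^{-(n-1)k}=(N^{-s}x)^{1/\gamma}\ge1.$$
In particular, $\nu/\mu\le\e N<1$ throughout. Rotate $z$ and $v$ in their common plane through the angle $\int\omega\,dW$, where $\omega=[-\dot\nu/(\mu-\nu)]^{1/2}$. By It\^o's formula,
$$d(zz^\top)=-d(vv^\top)=\omega^2(vv^\top-zz^\top)\,dt+\omega(zv^\top+vz^\top)\,dW.$$
With this choice of $\omega$, the drift of $\Delta$ in the direction $vv^\top$ cancels, and
$$d\Delta=(\dot\mu+\dot\nu)zz^\top dt+\Sigma\,dW,\qquad\Sigma=(\mu-\nu)\,\omega\,(zv^\top+vz^\top).$$
Take
$$g=\Big(\frac{k\mu+\nu}{\nu(\mu-\nu)}\Big)^{1/2}v.$$
Since $\dot\mu=k\mu\dot\nu/\nu$, we have $\Sigma gg^\top\Sigma=-(\dot\mu+\dot\nu)zz^\top$. Finally, $\langle\Delta g,g\rangle=(k\mu+\nu)/(\mu-\nu)\le\kappa$ by \eqref{eps}, and hence $|g|^2\le\kappa/\e$.
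\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
{\it Step 1: Choice of the constants.} Let $\pi=1/(2N-1)$, and define
$$x_0=1,\qquad x_j^+=(2N-1)x_j-(2N-2)x_*,\qquad x_{j+1}=N^{-s}x_j^+.$$
Then
\begin{equation}\label{split}
(x_j,1)=\pi\,(x_j^+,N)+(1-\pi)\,(x_*,\tfrac12).
\end{equation}

Suppose $p=\infty$. At $k=\kappa_n$ we have $s=1<2-2x_*$. Since $s$ is strictly increasing in $k$, we can choose $k\in(\kappa_n,\kappa)$ with $1<s<2-2x_*$. The function $N^s-1-(2-2x_*)(N-1)$ is negative just to the right of $N=1$ and positive for large $N$. Let $N>1$ be one of its zeros. Then $x_0^+=N^s$, so $x_j=1$ for all $j$.

Suppose $p<\infty$. At $k=\kappa_{n,p}$ we have $s+\gamma/p=1$. Choose $k\in(\kappa_{n,p},\kappa)$ so that $s<1<s+\gamma/p$. Since $x_*\le\frac12$, the inequality $x_j\ge1$ implies $Nx_j\le x_j^+\le2Nx_j$. Hence $x_j$ is nondecreasing, and
$$1\le x_j\le(2N^{1-s})^j.$$
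Since $(1-s)p/\gamma<1$, we can choose $N$ so large that
\begin{equation}\label{theta}
\vartheta:=\pi\,(2N^{1-s})^{p/\gamma}<1.
\end{equation}
In both cases $x_j^+\ge N^s$ for all $j$.

\smallskip
{\it Step 2: Construction of $\Delta$.} We make one move on each interval $[t_i,t_{i+1}]$. At {\it level $j$} the matrix $\Delta$ is of type $(x_j,1)$. Start at level $0$ with the frame $I_n$. At level $j$, apply the splitting \eqref{split}.
\begin{itemize}
\item If the outcome is $(x_j^+,N)$, apply a rotation. This leads to level $j+1$.
\item If the outcome is $(x_*,\frac12)$, then $2\Delta$ is of type $(1,1)$. Apply a doubling. This leads to level $0$ or to the zero matrix.
\end{itemize}
Once the zero matrix is reached, set $\Delta=\Sigma=0$ and $g=0$ up to time $T$.

Call the passage from level $0$ to the end of the next doubling a {\it run}. Each run a.s.\ consists of finitely many moves. The number of runs is geometric with mean $2$. Hence $\Delta$ a.s.\ reaches $0$ before $T$, we have $\int_0^T|\Sigma|^2dt<\infty$ a.s., and \eqref{forward} holds on $[0,T]$.

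A run contains exactly $j$ rotations with probability $\pi^j(1-\pi)$, and during such a run $\|\Delta\|\le(x_j^+)^{1/\gamma}$. If $p=\infty$, this shows that $\Delta$ is bounded. If $p<\infty$, summing over the runs and using \eqref{theta} gives
$$\E\sup_t\|\Delta(t)\|^p\le2\,(2N)^{p/\gamma}\sum_{j\ge0}\vartheta^j<\infty.$$

{\it Step 3: The Riccati equation.} For any constant $M>0$, the triple $(M^2\Delta,M^2\Sigma,g/M)$ also satisfies \eqref{forward}. We may therefore assume that $|g|\le1$. Define
$$D=\frac g{\sqrt{1+\langle\Delta g,g\rangle}},\qquad\wt P=-\Delta,\qquad\wt\Lambda=-\Sigma.$$
Then $|D|\le1$, and
$$1+D^\top\wt PD=\frac1{1+\langle\Delta g,g\rangle}\ge\rho,\qquad D(1+D^\top\wt PD)^{-1}D^\top=gg^\top.$$
Thus \eqref{forward} and $\Delta(T)=0$ give \eqref{modelSRE}. The matrix $\wt P(0)$ is negative definite by construction.

Let $p\ge2$ and $\cI(t)=\int_0^t|\Sigma g|^2ds$. The process $\tr\Delta+\cI$ is a nonnegative local martingale, so
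$$\E[\cI(T)-\cI(\tau)|\cF_\tau]\le\tr\Delta(\tau)\le\E\big[\sup\nolimits_t\tr\Delta(t)\,\big|\,\cF_\tau\big].$$
By Lemma \ref{lem:energy}, $\cI(T)\in L^2(\Omega)$. Equation \eqref{forward} now shows that $\sup_t|\int_0^t\Sigma\,dW|\in L^2(\Omega)$, and hence $\E\int_0^T|\Sigma|^2dt<\infty$.
\end{proof}

\begin{remark}
For $p=\infty$, the gain of $(\wt P,\wt\Lambda)$ generates a control outside $\cU[0,T]$ from every initial state $x\ne0$. Otherwise It\^o's formula would show that the cost $\E\int_0^T|u|^2dt$ of this control equals $\langle\wt P(0)x,x\rangle<0$. The optimal control, by contrast, is $u=0$.
\end{remark}

\section{General Uniformly Convex Problems}

We now drop (A4). The value solution is still separated from all other bounded solutions by a margin of order $1/n$.

\begin{theorem}\label{thm:general}
Let {\rm(A1)--(A3)} hold. There is a constant $c_0>0$, depending only on $K_0,\delta,T$, such that the value solution is the only bounded strongly regular solution of \eqref{SRE} satisfying \eqref{rho} with $\rho=n/(n+c_0)$.
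\end{theorem}

In this section $K$ denotes constants that depend only on $K_0,\delta,T$. The following lemma replaces (A4). Its proof uses Gehring's argument, in the form familiar from the theory of BMO martingales \cite{Kazamaki}.

\begin{lemma}\label{lem:Gehring}
Let {\rm(A1)--(A3)} hold. Then $\|P\|\le K$. Moreover, there is an $\e_0\in(0,1]$, depending only on $K_0,\delta,T$, such that
$$\E\exp\Big(\frac{\e_0}n\int_0^T|\Theta|^2dt\Big)<\infty,\qquad\E\sup_{0\le t\le T}|\BX(t)|^{2+2\e_0}<\infty.$$
\end{lemma}

\begin{proof}
By the inequalities of Doob and Gronwall, the solution of \eqref{state} satisfies
\begin{equation}\label{SDEbound}
\E\sup_{\tau\le t\le T}|X(t)|^2\le K\,\E\Big[|\xi|^2+\int_\tau^T|u|^2dt\Big].
\end{equation}
Extending controls by zero shows that (A3) also holds on $[\tau,T]$. Splitting $X$ into the parts due to $\xi$ and to $u$, we obtain
\begin{equation}\label{coercive}
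J(\tau,\xi;u)\ge\frac\delta2\,\E\int_\tau^T|u|^2dt-K\E|\xi|^2,\qquad J(\tau,\xi;0)\le K\E|\xi|^2.
\end{equation}
Hence $\|P\|\le K$. Lemmas \ref{lem:BMO} and \ref{lem:energy} then give the exponential moment.

Next let $|x|=1$, $X=\BX x$, $u=\Theta X$, and $X^*=\sup_t|X(t)|$. For $y>1$, let $\tau$ be the first time at which $|X|=y$, capped at $T$, and let $\Omega_y=\{\tau<T\}$. The sum of $\langle PX,X\rangle$ and the accumulated running cost is a martingale. Therefore
$$J\big(\tau,X(\tau){\bf1}_{\Omega_y};u{\bf1}_{\Omega_y}\big)=\E\big[\langle P(\tau)X(\tau),X(\tau)\rangle{\bf1}_{\Omega_y}\big]\le Ky^2\,\mathbb P(\Omega_y).$$
Combining this with \eqref{coercive} and \eqref{SDEbound}, we find a constant $K_2\ge1$, depending only on $K_0,\delta,T$, with
$$\E\big[(X^*)^2{\bf1}_{\{X^*>y\}}\big]\le K_2\,y^2\,\mathbb P(X^*\ge y).$$
Put $\theta=1/K_2$, multiply by $\theta y^{\theta-1}$, and integrate over $1<y<M$. This yields
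$$\E(X^*\wedge M)^{2+\theta}-\E(X^*)^2\le\tfrac12\E(X^*\wedge M)^{2+\theta}.$$
Letting $M\to\infty$, we get $\E(X^*)^{2+\theta}<\infty$. It remains to apply this to each column of $\BX$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\e\in(0,\e_0/2]$ be a constant to be fixed below. Set
$$\alpha=\frac\e{8n},\qquad\kappa=\frac\alpha{32},\qquad c_0=n\kappa=\frac\e{256}.$$
We use the notation of Section \ref{sec:diff}. By \eqref{k}, we have $k\le\alpha/16$ for all small $\eta\le\alpha$. Constants denoted by $K'$ may depend also on $n$, $\e$, and the bound of $\Delta$, but not on $\eta$.

Since $\frac\delta2I_m\le\wt\cR\le\cR(P)\le KI_m$, we have $\|H^{1/2}D\|^2\le k\|\wt\cR\|\le K\alpha$. Inserting $\cC=C+D\Theta$ into \eqref{F} and using $\eta\|H^{-1/2}\|\le\sqrt\alpha$, we obtain
\begin{equation}\label{Fbound}
\|F\|^2\le2k|L|^2+2\|F_1\|^2\le\frac\alpha8|L|^2+K\alpha|\Theta|^2+K'.
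\end{equation}

Fix $x\ne0$ and let $X=\BX x$, which never vanishes. Put $z=H^{1/2}X/|H^{1/2}X|$ and $a_0=\langle Lz,z\rangle$. By \eqref{dH},
$$d\langle HX,X\rangle=\langle HX,X\rangle\big(-|Fz|^2dt+a_0\,dW\big)+\eta\langle\Xi X,X\rangle\,dt,$$
and $\eta\langle\Xi X,X\rangle\ge-2\|\cA\|\langle HX,X\rangle$. Consider
$$\Phi=\langle HX,X\rangle^{1+\e}(\det H)^{-\alpha},$$
and write $\sigma=\tr L-2\tr\cC$. Lemma \ref{lem:det} gives
$$\frac{\cD\Phi}\Phi\ge-2\|F\|^2-4\|\cA\|+\frac\alpha2|L|^2-\alpha|f|
+\frac12\Big[\big((1+\e)a_0-\alpha\sigma\big)^2-(1+\e)a_0^2\Big].$$
Minimizing over $a_0$ and using $\sigma^2\le2n|L|^2+8n|\cC|^2$, we see that the last term is at least
$$-\frac{\alpha^2\sigma^2}{2\e}\ge-\frac\alpha8|L|^2-\frac\alpha2|\cC|^2.$$
We also have $|f|+|\cC|^2\le K(n+|\Theta|^2)$ and $\|\cA\|\le\alpha|\Theta|^2+K'$. After inserting \eqref{Fbound}, the total coefficient of $|L|^2$ is $\alpha/8>0$. Hence
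$$\cD\Phi\ge-\big(K_3\alpha|\Theta|^2+K'\big)\Phi,$$
where $K_3>0$ depends only on $K_0,\delta,T$.

Now fix $\e=\min\{\e_0/2,\ 2\e_0^2/K_3\}$. The exponent conjugate to $(1+\e_0)/(1+\e)$ is at most $4/\e_0$, and $4K_3\alpha/\e_0\le\e_0/n$. By H\"older's inequality and Lemma \ref{lem:Gehring}, the random variable
$$\zeta=\sup_t|X(t)|^{2+2\e}\,\exp\Big(K_3\alpha\int_0^T|\Theta|^2dt\Big)$$
is integrable. For fixed $\eta$, a multiple of $\zeta$ dominates the local submartingale
$$\Phi(t)\exp\int_0^t\big(K_3\alpha|\Theta|^2+K'\big)ds,$$
which is therefore a submartingale. Since $\det H\le K'$ and $\Phi(T)=\eta^{1+\e-n\alpha}|X(T)|^{2+2\e}$, we conclude that
$$\E\langle\Delta(t)X(t),X(t)\rangle^{1+\e}\le K'\eta\,\E\zeta.$$
Let $\eta\downarrow0$. Since $x$ is arbitrary and $\BX(t)$ is invertible, $\Delta=0$, and hence $\Sigma=0$.
\end{proof}

\begin{remark}
The order $1/n$ is optimal. The examples of Theorem \ref{thm:sharp} have $K_0=\delta=1$, and \eqref{root} gives $\kappa_n\le1/n$. For these bounds, the conclusion of Theorem \ref{thm:general} fails for every $c_0>1$ and every $n\ge2$.
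\end{remark}

\section{An Illustrative Example}

The following example shows that (A4) cannot be removed from Theorem \ref{thm:unique} when $n\ge2$, even under the standard condition \eqref{standard}.

\begin{example}\label{ex}
Let $n=2$, $m=1$, and let $A,B,C,Q,S$ vanish. Given $\rho\in[\frac12,1)$, put
$$s_-=\rho^{1/2},\qquad s_+=\rho^{-1/2},\qquad\delta=\tfrac94(s_++s_--2),\qquad G_0=\diag(3,\delta).$$
Then $0<\delta<0.3<s_-$. We take $R\equiv\delta$ and define $D$ and $G$ by coins of parameter $1/2$, one on each interval $[t_i,t_{i+1}]$. Start with the frame $U=I_2$, and alternate between two phases.
\begin{itemize}
\item[(a)] Set $D=0$. If the coin ends at $0$, put $G=UG_0U^\top-\delta I_2$, and keep $D=0$ up to time $T$. Otherwise pass to (b).
\item[(b)] Let $D$ be the first column of $U$. At the end of the interval, replace $U$ by $UU_+$ if the coin is at $1$, and by $UU_-$ if it is at $0$. Here $U_\pm$ is the rotation through $\pm45^\circ$. Return to (a).
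\end{itemize}
The procedure stops a.s. The data satisfy (A1)--(A2) and \eqref{standard}. Thus (A3) holds with the constant $\delta$, which is the best one because $D=0$ in phase (a).

We now exhibit a solution of the SRE for each $s\in\{s_-,s_+\}$. Let
$$a_1=\frac{s+3}2,\qquad a_2=\frac{3(s-1)}2,\qquad M=\diag(a_1,a_2),\qquad M'=\diag\Big(s,\frac{a_1a_2}s\Big).$$
Since $a_1+a_2=2s$ and $a_2^2/s=\delta$, we have $M=\frac12(G_0+M')$. With $\zeta$ denoting the current coin, define
\begin{align*}
\Psi&=U\big[(1-\zeta)G_0+\zeta M'\big]U^\top&&\text{in phase (a)},\\
\Psi&=U\begin{pmatrix}s&\beta\\ \beta&(a_1a_2+\beta^2)/s\end{pmatrix}U^\top,\quad\beta=\big(\zeta-\tfrac12\big)(a_1-a_2)&&\text{in phase (b)},
\end{align*}
and keep $\Psi$ constant after the procedure stops. Phase (a) starts at $UMU^\top$. Phase (b) starts at $UM'U^\top$ and ends at $UU_\pm MU_\pm^\top U^\top$. Hence $\Psi$ is continuous and bounded, and $P_s=\Psi-\delta I_2$ satisfies $P_s(T)=G$.

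In phase (a), $P_s$ has no drift and $\cR(P_s)=\delta$. In phase (b), $\cR(P_s)=s$. Write $d\beta=\nu\,dW$, and let $v$ be the second column of $U$. The diffusion coefficient $\Lambda_s$ of $P_s$ then satisfies $\Lambda_sD=\nu v$, and
$$\cD P_s=\frac{\nu^2}s\,vv^\top=\Lambda_sD\,\cR(P_s)^{-1}D^\top\Lambda_s.$$
So $P_{s_-}$ and $P_{s_+}$ are distinct bounded strongly regular solutions of the same SRE, and
$$\cR(P_{s_-})\ge\rho\,\cR(P_{s_+}).$$

It remains to identify the value solution. For $s=s_+$ we have $\delta\le a_2\le s\le a_1$. In phase (b), $\Psi$ is positive definite, with determinant $a_1a_2$ and trace at most $a_1+a_2$. Hence $\Psi\ge a_2I_2\ge\delta I_2$. In particular $M'\ge\delta I_2$, so $\Psi\ge\delta I_2$ in phase (a) as well. Thus $P_{s_+}\ge0$. By Tang's verification theorem \cite[Theorem 5.1]{Tang15}, under \eqref{standard} a bounded positive semi-definite solution represents $V$. Therefore $P_{s_+}$ is the value solution.

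Since $\rho$ can be arbitrarily close to $1$, no threshold below $1$ is valid for all uniformly convex problems with $n=2$. Adding state coordinates that carry neither control nor cost gives the same conclusion for $n>2$. Here $K_0=3$ is admissible and $1/\rho-1=O(\sqrt\delta)$, so the constant $c_0$ of Theorem \ref{thm:general} must be $O(\sqrt\delta)$ as $\delta\downarrow0$. Note also that both solutions satisfy $\cR\ge\delta$. Thus even the bound of \cite[Lemma 6.6]{SXY}, with the best convexity constant, does not single out the value solution.
\end{example}

\section{Concluding Remarks}

For $n\ge2$, condition \eqref{rho} identifies the value solution among bounded solutions, for all problems satisfying (A1)--(A4), if and only if $\rho\ge\rho_n$. The threshold does not depend on the number of controls, the horizon, or the size of the coefficients. The two factors in the equation $(1+2\kappa)\cdot(n-1)\kappa=1$ correspond to the splitting and the rotation in Lemma \ref{lem:moves}. For square-integrable solutions of the model equation the threshold is $\rho_{n,2}$, which equals $2/3$ for $n=1$ and $2\sqrt2-2$ for $n=2$.

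Three points are not settled here. For finite $p$, the endpoint $\rho=\rho_{n,p}$ is not treated. Also for finite $p$, we have considered only the model problem, because our estimate of $F_1$ in \eqref{F} uses the boundedness of $\Delta$. Finally, Example \ref{ex} gives only an upper bound for the best constant $c_0$ as a function of $\delta$.

\begin{thebibliography}{99}

\bibitem{BD} R.~Bhatia and C.~Davis, {\it A better bound on the variance}, Amer. Math. Monthly, 107 (2000), 353--357.

\bibitem{Bismut} J.~M.~Bismut, {\it Linear quadratic optimal stochastic control with random coefficients}, SIAM J. Control Optim., 14 (1976), 419--444.

\bibitem{CLZ} S.~Chen, X.~Li, and X.~Y.~Zhou, {\it Stochastic linear quadratic regulators with indefinite control weight costs}, SIAM J. Control Optim., 36 (1998), 1685--1702.

\bibitem{DM} C.~Dellacherie and P.~A.~Meyer, {\it Probabilities and Potential B: Theory of Martingales}, North-Holland, Amsterdam, 1982.

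\bibitem{DWXZ} K.~Ding, J.~Wen, J.~Xiong, and X.~Zhang, {\it Stochastic Riccati equations with jumps for indefinite linear-quadratic control: A stochastic value-flow approach}, arXiv:2605.13204, 2026.

\bibitem{Du} K.~Du, {\it Solvability conditions for indefinite linear quadratic optimal stochastic control problems and associated stochastic Riccati equations}, SIAM J. Control Optim., 53 (2015), 3673--3689; arXiv:1402.1483.

\bibitem{Faraco} D.~Faraco, {\it Milton's conjecture on the regularity of solutions to isotropic equations}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 20 (2003), 889--909.

\bibitem{HZ} Y.~Hu and X.~Y.~Zhou, {\it Indefinite stochastic Riccati equations}, SIAM J. Control Optim., 42 (2003), 123--137.

\bibitem{JZ} J.~Jackson and G.~\v Zitkovi\'c, {\it Existence and uniqueness for non-Markovian triangular quadratic BSDEs}, SIAM J. Control Optim., 60 (2022), 1642--1666; arXiv:2101.12302.

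\bibitem{Kazamaki} N.~Kazamaki, {\it Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, Berlin, 1994.

\bibitem{Kendall} W.~S.~Kendall, {\it Probability, convexity, and harmonic maps with small image I: Uniqueness and fine existence}, Proc. London Math. Soc., 61 (1990), 371--406.

\bibitem{QZ} Z.~Qian and X.~Y.~Zhou, {\it Existence of solutions to a class of indefinite stochastic Riccati equations}, SIAM J. Control Optim., 51 (2013), 221--229; arXiv:1203.3857.

\bibitem{SLY} J.~Sun, X.~Li, and J.~Yong, {\it Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems}, SIAM J. Control Optim., 54 (2016), 2274--2308.

\bibitem{SXY} J.~Sun, J.~Xiong, and J.~Yong, {\it Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls}, Ann. Appl. Probab., 31 (2021), 460--499; arXiv:1809.00261. Statements and their numbers refer to the arXiv text.

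\bibitem{Tang03} S.~Tang, {\it General linear quadratic optimal stochastic control problems with random coefficients: Linear stochastic Hamilton systems and backward stochastic Riccati equations}, SIAM J. Control Optim., 42 (2003), 53--75.

\bibitem{Tang15} S.~Tang, {\it Dynamic programming for general linear quadratic optimal stochastic control with random coefficients}, SIAM J. Control Optim., 53 (2015), 1082--1106; arXiv:1407.5031.

\end{thebibliography}

\end{document}
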